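# Near-Optimal Rank-One Relaxations for Distributed Control Problems with a Gain Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the design of an optimal static controller with a prescribed sparsity pattern. Fazelnia, Madani, Kalbat and Lavaei showed that a semidefinite programming (SDP) relaxation of this problem has a solution of rank at most 3. We lower their bound to 2, and show that the gap of their finite-horizon sparse relaxation is unbounded. We then construct a relaxation that has an $\varepsilon$-optimal matrix of rank 1, and whose solutions can be rounded to $\varepsilon$-optimal controllers. The construction assumes a fixed horizon, bounded norms of the data, and a gain penalty whose weight is bounded away from zero. Its size is quasi-polynomial for every sparsity pattern. It is polynomial for decentralized, planar and bounded-degree communication topologies, with no assumption on how the subsystems of the plant are coupled. For infinite-horizon deterministic and stochastic problems, the rounded controller is stabilizing and competes with every controller that meets given bounds on gain and settling time. Under the exponential time hypothesis, the quasi-polynomial bound is essentially optimal.

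## I. INTRODUCTION

The optimal distributed control (ODC) problem asks for the best controller among those that respect a given communication topology. Such constraints destroy the classical structure of linear-quadratic control [2]. For static controllers, even stabilization by unstructured output feedback is NP-hard [3], [4]. Exact convex formulations are known for dynamic controllers under quadratic invariance [5]. Sparsity invariance gives convex restrictions that also apply to static controllers [6].

Fazelnia, Madani, Kalbat and Lavaei [1] approached the static problem through SDP relaxations. Their main theorem bounds the rank of a solution by 3, using the treewidth of a sparsity graph; see also [7]. The paper [8] shows that every polynomial optimization problem can be rewritten so that its relaxation has a solution of rank at most 2. These results do not bound the cost of a recovered controller.

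General approximation guarantees do exist, but they are expensive here. The formulations in [9] are exponential in the treewidth of the constraint intersection graph, which is large for a densely coupled plant. For the moment hierarchy [10], general error bounds on the sphere require an order that grows as a power of the number of variables [11], [12].

In this paper, we strengthen the main theorem of [1] as follows.

1. The three relaxations for which [1] proves rank 3 admit rank 2. For the finite-horizon relaxation this is sharp, and the gap is unbounded (Proposition 1).
2. For a fixed horizon, bounded data and a gain penalty bounded away from zero, a new relaxation has gap at most $\varepsilon$ and an $\varepsilon$-optimal matrix of rank 1 (Theorem 2, the main result). Its order is at most logarithmic in the dimension, and is constant for the topologies named in the abstract.
3. The guarantee extends to infinite-horizon problems, relative to controllers with given bounds on gain and settling time (Theorem 3).
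4. Under the exponential time hypothesis, the logarithm cannot be replaced by a smaller power of it (Theorem 4).

We know of no earlier guarantee of this kind for arbitrary plants and patterns. The results concern the dependence on dimension. The constants are large, and no claim of practical efficiency is made.

Several tools are borrowed. Conditioning until a potential stops increasing comes from [13]–[16]; the use of entropy to obtain a logarithmic order comes from [13]–[15]; and polynomial reweighting is developed in [15], [17]. Lemma 1 is in the spirit of weak regularity [18]. The new ingredients are a factorization of structured gains and a rounding theorem for the signed trace polynomials that describe a closed loop.

The paper is organized as follows. Section II states the problem and proves the rounding theorem. Sections III and IV treat the finite and infinite horizons. Section V proves the lower bound, and Section VI concludes.

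### A. Notations

The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the spectral (or Euclidean), Frobenius and nuclear norms. The entrywise product is $\circ$, and $D_v=\operatorname{diag}\{v\}$. Absolute values of matrices, and inequalities written with $\le$, are entrywise. "SOS" means a sum of squares of polynomials.

## II. PRELIMINARIES

### A. Problem Formulation

Consider the system $x[\tau+1]=Ax[\tau]+Bu[\tau]$, $y[\tau]=Cx[\tau]$, with $n$ states, $m$ inputs and $r$ outputs. Given $S\in\{0,1\}^{m\times r}$, the controller is $u[\tau]=Ky[\tau]$, where
$$K\in\mathcal K\triangleq\{K: S\circ K=K\}.$$
For $Q,R\succ0$, write $A_K=A+BKC$ and $Q_K=Q+C^\top K^\top RKC$.

*1) Finite-horizon problem:* For $x[0]=c$ and $p\ge1$, minimize over $\mathcal K$ the cost
$$J_p(K)=\sum_{\tau=0}^p c^\top (A_K^\tau)^\top Q_KA_K^\tau c+\alpha\|K\|_F^2. \tag{1}$$

*2) Infinite-horizon problem:* For disturbance and noise covariances $\Sigma_d$ and $\Sigma_v$, minimize over stabilizing $K\in\mathcal K$ the cost
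$$J_\infty(K)=\sum_{\tau=0}^\infty \operatorname{tr}\{(A_K^\tau)^\top Q_KA_K^\tau(\Sigma_d+BK\Sigma_vK^\top B^\top)\}+\operatorname{tr}\{K^\top RK\Sigma_v\}+\alpha\|K\|_F^2. \tag{2}$$
This is the stochastic cost in [1, (53), (57)]. The deterministic problem is the case $\Sigma_d=cc^\top$, $\Sigma_v=0$.

**Definition 1.** For $\Gamma\ge2$, an instance is *$\Gamma$-bounded* if

- $A,B,C,Q,R$ have spectral norm at most $\Gamma$;
- $1/\Gamma\le\alpha\le\Gamma$;
- $\|c\|^2\le\Gamma$ for (1), or $\operatorname{tr}\Sigma_d,\operatorname{tr}\Sigma_v\le\Gamma$ for (2).

The matrices may be dense and $A$ may be unstable. If $Q\succeq I$ and $\|c\|=1$ (respectively $\operatorname{tr}\Sigma_d=1$), every cost is at least 1. The additive errors below are then also relative errors.

### B. Complexity of a Sparsity Pattern

**Definition 2.** Let $\gamma(S)$ be the least $\gamma$ such that $S=UV^\top$ with all rows of $U$ and $V$ of norm at most $\sqrt\gamma$. Define
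$$\nu(S)=1+\min\{\gamma(S)^4,\ \ln(m+r)\}.$$

The function $\gamma$ is the factorization norm $\gamma_2$ [19]. Repeating rows or columns does not change it. A binary matrix with at most $\Delta$ ones in each row, or in each column, has $\gamma\le\sqrt\Delta$.

Suppose that inputs and outputs are grouped into subsystems of arbitrary sizes, and each block of $S$ is all zeros or all ones. If the communication graph can be oriented with out-degrees below $\Delta$, the triangle inequality gives $\gamma(S)\le2\sqrt\Delta$. Hence $\nu(S)=O(1)$ for unstructured output feedback, and for decentralized, star, ring, planar, bounded-degree and bounded-treewidth topologies.

### C. SDP Relaxation

Let $F$ be a polynomial in $v\in\mathbb R^N$ of degree at most $2d$.

**Moment Relaxation of Order $d$:** Minimize $L[F]$ over linear functionals $L$ on polynomials of degree at most $2d$, subject to
$$L[1]=1,\qquad L[f^2]\ge0\ \ (\deg f\le d),\qquad L[(1-\|v\|^2)f]=0\ \ (\deg f\le2d-2). \tag{3}$$

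This is an SDP [10]. Its matrix variable has entries $L[fg]$, where $f,g$ are monomials of degree at most $d$, so it has at most $(N+1)^d$ rows. Evaluation at a unit vector gives a feasible matrix of rank 1.

We use two elementary facts. First, for polynomial matrices $X,Y$ of degree at most $d$,
$$L[\operatorname{tr}\{XY\}]^2\le L[\|X\|_F^2]\,L[\|Y\|_F^2]. \tag{4}$$
Second, under the last two conditions in (3), a monomial $f$ of degree $e\le d$ satisfies $L[f^2]\le L[\|v\|^{2e}]=L[1]$. So the feasible set is compact, and a functional satisfying those two conditions with $L[1]=0$ vanishes.

### D. Connection Between Sparsity and Rounding

Let $\bar S$ be a symmetric binary $N\times N$ matrix, and set $H=D_v\bar SD_v$. A *cycle of length $j\ge2$* is a polynomial
$$f(v)=\operatorname{tr}\{HM_1HM_2\cdots HM_j\},\qquad \|M_t\|\le1 .$$
When $j=2$, we also require that $\|M_2\|_F\le1$, or that all row and column sums of $|M_2|$ are at most 1.

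Consider $F=F_0+\sum_i a_if_i$, where $\deg F_0\le2$ and the $f_i$ are cycles of length at most $\ell$, with $\ell\ge2$. Let $\omega=\sum_i|a_i|$, and let $\mathcal M$ be the set of matrices $M_t$ appearing in these cycles.

A *probe* is either a linear form $a^\top v$ with $\|a\|=1$, or one of the quadratic forms
$$q^M_{ij}(v)=(\bar SD_vMD_v\bar S)_{ij},\qquad M\in\mathcal M.$$
Each of these quadratic forms has a symmetric matrix of norm at most 1. For every probe $q$, the polynomials $1\pm q$ are therefore SOS quadratics modulo $1-\|v\|^2$. In the linear case, use $\frac12\|v\pm a\|^2$.

A *test* is a family of pairs $(g_\iota,q_\iota)$ of one of three kinds:

- the single pair $(1,a^\top v)$ with $\|a\|=1$;
- the pairs $(v_i^2v_j^2,\ q^M_{ij})$ over all $i,j$, for one $M$;
- the pairs $(v_j^2,\ q^M_{i(j),j})$ over all $j$, for one $M$ and one map $j\mapsto i(j)$.

In each case $\sum_\iota g_\iota=1$ on the sphere. The *value* of the test is $\sum_\iota L[g_\iota(q_\iota-L[q_\iota])^2]$. Let $\delta(L)$ be the largest value of a test. A maximizing test is found by an eigenvalue decomposition and by optimizing each $i(j)$ separately.

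Finally, write
$$\mu=L[v],\qquad W=L[vv^\top],\qquad \Theta=W-\mu\mu^\top\succeq0 .$$
Then $\operatorname{tr}W=1$ and $\|\Theta\|\le\delta(L)$.

**Rounding algorithm:**

1. Start with a feasible $L$ of order $d=2\ell+3T$, where $T\ge1$.
2. Choose a test of largest value and set $\pi_{\iota\pm}=\frac12L[g_\iota(1\pm q_\iota)]$. For each $\pi_{\iota\pm}>0$, create a child
$$L_{\iota\pm}[f]=L[g_\iota(1\pm q_\iota)f]/(2\pi_{\iota\pm}).$$
Repeat on the children to obtain a tree of depth $T$.
3. At each node, take an eigenvalue decomposition $\Theta=\sum_a\sigma_ae_ae_a^\top$ and set $\tilde v=\mu+\sum_a\pm\sqrt{\sigma_a}\,e_a$, with independent uniform signs. Fix the signs one at a time without increasing the conditional expectation of $F(\tilde v)$.
4. Return the vector $\hat v$ with the smallest value of $F$.

For a fixed number of cycles, this takes $N^{O(d)}$ arithmetic operations and eigenvalue decompositions. The output need not be a unit vector.

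**Theorem 1.** *Let $\bar\nu=1+\min\{2\ln N,\ |\mathcal M|\gamma(\bar S)^4\}$. The output of the rounding algorithm satisfies*
$$F(\hat v)\le L[F]+150\,\ell\,2^\ell\omega\,(\bar\nu/T)^{1/4}.$$

*Proof.* **Step 1: the tests have small values on average.** Each child satisfies (3) with the order reduced by 3. Let $L'$ be a child drawn with probabilities $\pi_{\iota\pm}$. Outcomes with $\pi_{\iota\pm}=0$ contribute nothing, by Section II-C. Thus $\mathbb EL'=L$ on the domain of $L'$.

Let $\operatorname{dist}(L',L)$ be the supremum of $|L'[q]-L[q]|$ over all probes. With $\bar q=L[q]\in[-1,1]$, one has
$$q-\bar q=(1-\bar q)\tfrac{1+q}2-(1+\bar q)\tfrac{1-q}2 .$$
Apply this to $q=q_\iota$, multiply by $g_\iota(q_\iota-\bar q_\iota)$, apply $L$, and sum over $\iota$. The result is
$$\delta(L)\le2\,\mathbb E\operatorname{dist}(L',L). \tag{5}$$

We next give two potentials, each satisfying
$$\mathbb E\Psi(L')-\Psi(L)\ge\mathbb E\operatorname{dist}(L',L)^2. \tag{6}$$

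The first is $\Psi_1=\|\mu\|^2+2\operatorname{tr}\{W\ln W\}$. Its range has length at most $1+2\ln N$. The quantum Pinsker inequality [20] states that
$$\operatorname{tr}\{W'(\ln W'-\ln W)\}\ge\tfrac12\|W'-W\|_*^2$$
for positive semidefinite matrices of trace 1. The expected increase of $\Psi_1$ is therefore at least $\mathbb E(\|\mu'-\mu\|^2+\|W'-W\|_*^2)$, which proves (6).

For the second, factor $\bar S=UV^\top$ with $\gamma=\gamma(\bar S)$, and put
$$\Psi_2=\|\mu\|^2+\gamma^2\sum_{M\in\mathcal M}\|V^\top(M\circ W)U\|_F^2 .$$
Since $L[q^M_{ij}]=U_{i,:}\,V^\top(M\circ W)U\,V_{j,:}^\top$, the variance identity proves (6). For a unit vector $z$,
$$\|V^\top D_zMD_zU\|_F\le\|D_zV\|_F\|D_zU\|_F\le\gamma .$$
As $W$ is a convex combination of matrices $zz^\top$, we get $0\le\Psi_2\le1+|\mathcal M|\gamma^4$.

Let $L_0,\dots,L_T$ be a random path in the tree. By (5) and (6), $\sum_{t<T}\mathbb E\,\delta(L_t)^2\le4\bar\nu$. So some $t<T$ satisfies
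$$\mathbb E\sqrt{\delta(L_t)}\le(4\bar\nu/T)^{1/4},\qquad \mathbb EL_t[F]=L[F]. \tag{7}$$

**Step 2: the random vector inherits the test bounds.** Fix a node of the tree. Call its functional $L$ and set $\delta=\delta(L)$. Its order is at least $2\ell$. Let $\tilde L$ be expectation over $\tilde v$. Then $L$ and $\tilde L$ agree up to degree 2, and
$$\|\tilde v\|^2\le(\|\mu\|+\sqrt{\operatorname{tr}\Theta})^2\le2 .$$
For $q=v^\top Pv$ with $P$ symmetric and $\|P\|\le1$,
$$\operatorname{Var}q(\tilde v)=4\mu^\top P\Theta P\mu+2\sum_{a\ne b}\sigma_a\sigma_b(e_a^\top Pe_b)^2\le4\delta\|\mu\|^2+2\delta\operatorname{tr}\Theta\le4\delta .$$
A polynomial $g$ of degree $e$ in independent uniform signs satisfies $(\mathbb Eg^6)^{1/3}\le5^e\,\mathbb Eg^2$ [21, Ch. 9]. Let $E^M_{ij}=q^M_{ij}-L[q^M_{ij}]$. Hölder's inequality gives
$$\tilde L[v_i^2v_j^2(E^M_{ij})^2]\le2500\,\delta W_{ii}W_{jj},\qquad \tilde L[v_j^2(E^M_{ij})^2]\le500\,\delta W_{jj}.$$
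Consequently, both $\Lambda=L$ and $\Lambda=\tilde L$ satisfy
$$\sum_{i,j}\Lambda[v_i^2v_j^2(E^M_{ij})^2]\le2500\,\delta,\qquad \sum_j\max_i\Lambda[v_j^2(E^M_{ij})^2]\le2500\,\delta. \tag{8}$$

**Step 3: second moments nearly determine each cycle.** Fix a cycle $f$ of length $j$. Put $Z_t=D_vM_tD_v$ and $\bar Z_t=M_t\circ W=\Lambda[Z_t]$. Then $f=\operatorname{tr}\{\bar SZ_1\cdots\bar SZ_j\}$. The number $\bar f=\operatorname{tr}\{\bar S\bar Z_1\cdots\bar S\bar Z_j\}$ is the same for both choices of $\Lambda$. We have $f-\bar f=\sum_{t=1}^j\Delta_t$, where
$$\Delta_t=\operatorname{tr}\{\bar S\bar Z_1\cdots\bar S\bar Z_{t-1}\,\bar S(Z_t-\bar Z_t)\,\bar SZ_{t+1}\cdots\bar SZ_j\}.$$
Clearly $\Lambda[\Delta_j]=0$. For $t<j$, write $E=E^{M_t}=\bar S(Z_t-\bar Z_t)\bar S$. We express $\Delta_t$ as $\operatorname{tr}\{XY\}$ in three cases.

*Case a: $t=1$, and either $j\ge3$ or $\|M_2\|_F\le1$.* Take $X=D_vED_v$ and $Y=M_2HM_3\cdots HM_j$.

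*Case b: $t=1$, $j=2$, and $|M_2|$ has row and column sums at most 1.* Take
$$X_{ab}=|(M_2)_{ba}|^{1/2}v_bE_{ab},\qquad Y_{ba}=\operatorname{sign}((M_2)_{ba})\,|(M_2)_{ba}|^{1/2}v_a .$$

*Case c: $2\le t<j$.* Let $w_i=\sqrt{W_{ii}}$, so that $\|w\|=1$ and $W=D_w\Omega D_w$ for a correlation matrix $\Omega$. Schur's inequality gives $\|M\circ\Omega\|\le\|M\|$ [22, Ch. 5]. Also $\|D_w\bar SD_w\|_F\le1$. Hence
$$\bar Z_1\bar S\cdots\bar S\bar Z_{t-1}=D_wM'D_w\quad\text{with }\|M'\|\le1 .$$
Take $X=D_wED_v$ and $Y=M_{t+1}H\cdots HM_j\,(D_v\bar SD_w)\,M'$.

In Case a, the first bound in (8) gives $\Lambda[\|X\|_F^2]\le2500\,\delta$. In Cases b and c, the second bound gives the same estimate.

In every case $Y$ is homogeneous of some degree $e\le2\ell$, and $\|v\|^{2e}-\|Y\|_F^2$ is SOS. This is immediate in Case b. In the other cases it follows by combining the inequalities
$$\|Y_1Y_2\|_F^2\le\|Y_1\|_F^2\|Y_2\|_F^2,\qquad \|D_a\bar SD_b\|_F^2\le\|a\|^2\|b\|^2,$$
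with the fact that multiplying by a constant contraction does not increase $\|\cdot\|_F^2$. In each of these inequalities the difference of the two sides is SOS. Thus $\Lambda[\|Y\|_F^2]\le4^\ell$.

By (4), $|\Lambda[\Delta_t]|\le50\cdot2^\ell\sqrt\delta$. Summing over $t$ and over the cycles yields
$$|\tilde L[F]-L[F]|\le100\,\ell\,2^\ell\omega\sqrt\delta .$$
The vector produced at this node has value at most $\tilde L[F]$. Averaging with (7) completes the proof. ∎

## III. FINITE-HORIZON DETERMINISTIC ODC PROBLEM

### A. Rank and Gap of the Sparse Relaxation

We first recall the relaxation [1, (20)]. Let $h_1,\dots,h_l$ be the free entries of $K$, and let $y_i[\tau]$ be the output multiplied by $h_i$. The variable $W\succeq0$ is indexed by $(1,h,x,u,y)$. Up to orthogonal changes of coordinates, the problem is as follows. (We read $e_j$ in [1, (19)] as $e_1$, as the sparsity graph there requires.)

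**Sparse Relaxation:** Minimize
$$\sum_\tau\big(\langle Q,W_{x[\tau],x[\tau]}\rangle+\langle R,W_{u[\tau],u[\tau]}\rangle\big)+\alpha\sum_iW_{h_i,h_i}$$
subject to three conditions:

- $W_{11}=1$;
- the first column of $W$ obeys the initial, state and output equations;
- the entry $u_j[\tau]$ of that column equals the sum of $W_{h_i,y_i[\tau]}$ over the free entries in row $j$ of $K$.

**Proposition 1.** *Let $\alpha\ge0$.*

*i) In each of the relaxations (20), (48) and (58) of [1], every feasible point can be replaced by one with matrix rank at most 2 and no larger objective.*

*ii) If $S$ has no zero row, the infimum of the sparse relaxation equals the minimum of $\sum_\tau(x[\tau]^\top Qx[\tau]+u[\tau]^\top Ru[\tau])$ over all open-loop input sequences.*

*Proof.* i) Let $w$ be the first column of $W$, and let $\Theta=W-ww^\top\succeq0$. Define $g$ by
$$g_{h_i}=\sqrt{\Theta_{h_i,h_i}},\qquad g_{y_i[\tau]}=\Theta_{h_i,y_i[\tau]}/g_{h_i},$$
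with all other entries zero. If $g_{h_i}=0$, the numerator vanishes and we set the quotient to zero. The matrix $ww^\top+gg^\top$ has the same first column as $W$, and the same entries $W_{h_i,h_i}$ and $W_{h_i,y_i[\tau]}$. Its state and input blocks are no larger in the semidefinite order.

In (48) and (58) of [1], the entries of the $i$th row of the matrix $\Phi_2CG$ defined there play the role of the $y_i[\tau]$. Only the preserved entries appear outside the constraint $W\succeq0$, so the same argument applies.

ii) The first column is a trajectory and $W\succeq ww^\top$. This gives the lower bound. Conversely, take any input sequence, and let $w$ contain its trajectory with $h=0$. Choose numbers $e_i[\tau]$ whose sum over the free entries of row $j$ is $u_j[\tau]$. Set $g_{h_i}=t$ and $g_{y_i[\tau]}=e_i[\tau]/t$. Then $ww^\top+gg^\top$ is feasible, and its objective is the cost of the trajectory plus $\alpha lt^2$. Let $t\to0$. ∎

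For example, take the scalar system with $A=a\neq0$, $B=Q=R=S=c=1$, $C=0$ and $p=2$. The optimal cost is $1+a^2+a^4$, whereas the relaxation has value at most $1+a^2$. The ratio is unbounded. For $\alpha=0$ the relaxation attains its infimum, and no solution has rank 1. A stronger conclusion therefore requires a different relaxation.

### B. Reformulation of ODC Problem

Fix $\beta\ge1$ and $\theta\in(0,1]$, and let $k=\lceil\theta^{-4}\rceil$. For $\xi_a\in\mathbb R^m$, $\eta_a\in\mathbb R^r$ and $v_0\in\mathbb R$, set
$$v=(\xi_1,\eta_1,\dots,\xi_k,\eta_k,v_0),\qquad K(v)=\frac\beta\theta\,S\circ\sum_{a=1}^k\xi_a\eta_a^\top\in\mathcal K. \tag{9}$$
The number of variables is $N=k(m+r)+1$.

**Lemma 1.** *If $K\in\mathcal K$ and $\|K\|_F\le\beta$, there is a unit vector $v$ such that*
$$\|K(v)-K\|\le2\theta\beta,\qquad \|K(v)\|_F\le\|K\|_F+\theta\beta .$$

*Proof.* Let $Z$ minimize $\frac12\|K-S\circ Z\|_F^2+\theta\beta\|Z\|_*$, and put $\Delta=K-S\circ Z\in\mathcal K$. Optimality gives $\|\Delta\|\le\theta\beta$ and $\langle\Delta,Z\rangle=\theta\beta\|Z\|_*$. Therefore
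$$\|K\|_F^2=\|\Delta\|_F^2+2\theta\beta\|Z\|_*+\|S\circ Z\|_F^2 .$$
It follows that $\|S\circ Z\|_F\le\|K\|_F$ and $\|Z\|_*\le\beta/(2\theta)$.

Let $Z_k$ retain the $k$ largest singular values $\sigma_a$ of $Z$. Then $\|Z-Z_k\|_F^2\le\|Z\|_*^2/k\le\theta^2\beta^2$. Take $\xi_a,\eta_a$ to be the corresponding singular vectors scaled by $\sqrt{\theta\sigma_a/\beta}$. Their squared norms sum to at most 1, so $v_0$ can be chosen to make $\|v\|=1$. Now $K(v)=S\circ Z_k$, and both bounds follow. ∎

A *term of degree $j$* is an expression $\operatorname{tr}\{K_1M_1\cdots K_jM_j\}$, where each $K_t$ is $K$ or $K^\top$ and each $M_t$ is constant. Its *weight* is

- $\|M_1\|_*$ if $j=1$;
- $\|M_1\|\,\|M_2\|_F$ if $j=2$, where a cyclic shift is allowed;
- $\prod_t\|M_t\|$ if $j\ge3$.

A function of $K$ is *$(\ell,b)$-regular* if it is a constant plus at most $b$ terms, each of degree at most $\ell$ and weight at most $b$.

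### C. SDP Relaxation and Controller Recovery

Let $\Phi(K)=G(K)+\alpha\|K\|_F^2$, where $G$ is $(\ell,b)$-regular. Assume $\ell,b\ge2$, $0\le\alpha\le b$, $1\le\beta\le b$ and $0<\varepsilon<1$. In (9), choose
$$\theta=\varepsilon\big/\big(4\ell b^2(2b)^\ell\big).$$

**Factored Relaxation:** Minimize $L[F]$ subject to (3), where $F(v)=\Phi(K(v))-\varepsilon/2$.

**Lemma 2.** *For some order $d\le b^{O(\ell^2)}\varepsilon^{-O(\ell)}\nu(S)$, the following hold.*

*i) For every $K\in\mathcal K$ with $\|K\|_F\le\beta$, the factored relaxation has a feasible rank-1 matrix with objective at most $\Phi(K)$.*

*ii) The rounding algorithm maps every feasible $L$ to a gain $\hat K=K(\hat v)\in\mathcal K$ with $\Phi(\hat K)\le L[F]+\varepsilon$.*

*Proof.* i) Take $v$ from Lemma 1. Both $K$ and $K(v)$ have Frobenius norm at most $2\beta$. In each term, replace the factors one at a time and bound the difference in spectral norm. The remaining product has nuclear norm at most $b(2\beta)^{\ell-1}$. For degree 1 this is the definition of the weight. For higher degrees, two remaining factors are bounded in Frobenius norm. Thus
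$$\Phi(K(v))-\Phi(K)\le\ell b^2(2\beta)^\ell\theta+3\alpha\beta^2\theta\le\varepsilon/2 .$$
Evaluation at $v$ gives the required matrix.

ii) Let $\bar S$ be block diagonal, with $k$ copies of $\begin{bmatrix}0&S\\S^\top&0\end{bmatrix}$ and a final scalar zero. Then $\gamma(\bar S)\le\gamma(S)$. Define $\Pi_1v=\sum_a\xi_a$ and $\Pi_2v=\sum_a\eta_a$. We have
$$K(v)=(\beta/\theta)\,\Pi_1H\Pi_2^\top,\qquad \|\Pi_1\|=\|\Pi_2\|=\sqrt k .$$
A term of degree 1 becomes a quadratic in $v$. A term of degree $j\ge2$ becomes a cycle times a coefficient of magnitude at most $b(k\beta/\theta)^j$. Moreover,
$$\|K(v)\|_F^2=(\beta/\theta)^2\operatorname{tr}\{H\,\Pi_2^\top\Pi_2\,H\,\Pi_1^\top\Pi_1\}.$$
The symmetric nonnegative matrices $\Pi_i^\top\Pi_i$ have row sums at most $k$, so this is $(k\beta/\theta)^2$ times a cycle.

Theorem 1 therefore applies with
$$\omega\le b(b+1)(k\beta/\theta)^\ell,\qquad \bar\nu\le\big(2+2\ln(2k)+(b+1)\ell\big)\,\nu(S).$$
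Choosing $T=\max\{1,\lceil\bar\nu(300\,\ell2^\ell\omega/\varepsilon)^4\rceil\}$ gives $F(\hat v)\le L[F]+\varepsilon/2$, as required. The bound on $d=2\ell+3T$ follows from $1/\theta=b^{O(\ell)}/\varepsilon$. ∎

**Theorem 2.** *Consider a $\Gamma$-bounded finite-horizon instance with an arbitrary pattern $S$ and optimal cost $J^{\rm opt}$. For every $\varepsilon\in(0,1)$, there is a factored relaxation of order*
$$d\le\Gamma^{O(p^3)}\,\varepsilon^{-O(p)}\,\nu(S)$$
*whose optimal value $J^{\rm sdp}$ has the following properties.*

*i) Some feasible matrix of rank 1 has objective at most $J^{\rm sdp}+\varepsilon$.*

*ii) Every optimal solution is rounded to a gain $\hat K\in\mathcal K$ such that*
$$J^{\rm sdp}\le J^{\rm opt}\le J_p(\hat K)\le J^{\rm sdp}+\varepsilon .$$

*For fixed $\Gamma,p,\varepsilon$, the size of the SDP and the operation count of the rounding are $(m+r)^{O(\nu(S))}$. This is quasi-polynomial for all patterns, and polynomial when $\gamma(S)$ is bounded.*

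*Proof.* Expand the sum in (1). There are at most $2(p+1)4^p$ summands, each of degree at most $2p+2$ in $K$. In every nonconstant summand, one constant factor contains $cc^\top$ and has nuclear norm at most $\Gamma^{O(p)}$. The sum is thus $(2p+2,\Gamma^{O(p)})$-regular.

An optimal gain exists since $J_p$ is coercive. It satisfies $\alpha\|K^{\rm opt}\|_F^2\le J_p(0)\le\Gamma^{O(p)}$. Apply Lemma 2 with $\Phi=J_p$ and $\beta,b=\Gamma^{O(p)}$. Part i) of the lemma gives a rank-1 feasible matrix with objective at most $J^{\rm opt}$, so $J^{\rm sdp}\le J^{\rm opt}$. Part ii) gives the remaining inequalities. In particular, that rank-1 matrix has objective at most $J^{\rm sdp}+\varepsilon$. ∎

## IV. INFINITE-HORIZON DETERMINISTIC AND STOCHASTIC ODC PROBLEMS

In view of [3], [4], stability is treated quantitatively. For an integer $s\ge1$, define
$$\mathcal K_{s,\Gamma}=\{K\in\mathcal K:\ \|K\|_F\le\Gamma,\ \|A_K^s\|\le1/2\}.$$
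Every stabilizing gain belongs to such a set for some $s$ and $\Gamma$.

**Theorem 3.** *Consider a $\Gamma$-bounded infinite-horizon instance with $\mathcal K_{s,\Gamma}\neq\emptyset$, and let $J^*$ be the minimum of $J_\infty$ over $\mathcal K_{s,\Gamma}$. For every $\varepsilon\in(0,1)$, there is a factored relaxation of order at most $\kappa\,\nu(S)$, where $\kappa$ depends only on $\Gamma,s,\varepsilon$, with the following properties.*

*i) Some feasible matrix of rank 1 has objective at most $J^*$. In particular, the optimal value satisfies $J^{\rm sdp}\le J^*$.*

*ii) Every optimal solution is rounded to a stabilizing gain $\hat K\in\mathcal K$ with*
$$\|A_{\hat K}^s\|^2\le3/4,\qquad J_\infty(\hat K)\le J^{\rm sdp}+\varepsilon .$$

*If $\mathcal K_{s,\Gamma}$ contains a globally optimal gain, both conclusions of Theorem 2 hold for $J_\infty$.*

*Proof.* All constants below are independent of the dimensions. If $\|K\|_F$ is bounded and $\|A_K^s\|^2\le3/4$, the $\tau$th summand of (2) is $O((3/4)^{\tau/s})$. Choose $\lambda=\lambda(\Gamma,s)$ so that $J_\infty\le\lambda-1$ on $\mathcal K_{s,\Gamma}$. Then choose $p$ so that the summands with $\tau>p$ total at most $\varepsilon/3$ whenever
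$$\|K\|_F^2\le\Gamma\lambda,\qquad \|A_K^s\|^2\le3/4 .$$
Let $J^{(p)}$ denote (2) with those summands removed.

We enforce stability through a regular penalty. Put $P(K)=(A_K^s)^\top A_K^s$. Obtain $\bar P$ from $P(0)$ by lowering all eigenvalues above $1/4$ to $1/4$, and define
$$X(K)=2(P(K)-\bar P).$$

Let $K\in\mathcal K_{s,\Gamma}$. Every summand in the expansion of $P(K)-P(0)$ contains $K$ or $K^\top$. Hence $\|P(K)-P(0)\|_F\le\chi$ for some $\chi=\chi(\Gamma,s)$. The matrix $\bar P$ is the Frobenius projection of $P(0)$ onto $\{P\preceq I/4\}$, and this set contains $P(K)$. Therefore
$$\|P(0)-\bar P\|_F\le\chi,\qquad \|X(K)\|_F\le4\chi .$$
Also $\|X(K)\|\le1/2$, because $P(K)$ and $\bar P$ both lie between $0$ and $I/4$.

Choose an integer $q\ge2$ with $16\lambda\chi^2\,4^{1-q}\le\varepsilon/3$, and set
$$\Phi(K)=J^{(p)}(K)+\lambda\operatorname{tr}\{X(K)^{2q}\}-\varepsilon/3 .$$
Then $\Phi\le J_\infty$ on $\mathcal K_{s,\Gamma}$.

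The function $\Phi-\alpha\|K\|_F^2$ is $(\ell,b)$-regular with $\ell,b$ depending only on $\Gamma,s,\varepsilon$. Indeed, each term from $J^{(p)}$ contains $\Sigma_d$ or $\Sigma_v$, whose nuclear norm is bounded. Each term from $\operatorname{tr}\{X^{2q}\}$ has at least four factors among $K$, $K^\top$ and $P(0)-\bar P$. If its degree is 1 or 2, at least two of these equal $P(0)-\bar P$, which bounds its weight.

Apply Lemma 2 with $\beta=\Gamma$ and accuracy $\varepsilon/3$. This proves i), and gives
$$J^{(p)}(\hat K)+\lambda\operatorname{tr}\{X(\hat K)^{2q}\}\le J^{\rm sdp}+2\varepsilon/3<\lambda .$$
Both summands on the left are nonnegative. It follows that $\|\hat K\|_F^2\le\Gamma\lambda$ and $\|X(\hat K)\|<1$. The latter yields
$$P(\hat K)\preceq\bar P+I/2\preceq3I/4 .$$
So $\hat K$ is stabilizing and its tail is at most $\varepsilon/3$, proving ii). The last assertion follows since $J^*$ is then the global optimum. ∎

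**Remark 1.** The trace bounds in Definition 1 matter. The theorem gives no dimension-independent $\kappa$ for $\Sigma_d=I_n$ with fixed $\alpha$, which is the stochastic setting simulated in [1]. Theorems 2 and 3 also exclude $\alpha=0$.

## V. LOWER BOUND FOR GENERAL PATTERNS

The exponential time hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $n_0$ clauses cannot be decided in time $2^{o(n_0)}$ [23]. Symbols introduced in this section are local to it.

### A. A Hard Biquadratic Problem

The next lemma can be read as a proof system with two unentangled, separately measured proofs. It uses the birthday-collision idea of [24], [25]; see [26] for recent work on such systems. We include a full proof and claim no priority for this intermediate statement.

**Lemma 3.** *From a 3-CNF formula with $n_0$ clauses, one can construct in time $\exp(\sqrt{n_0}\operatorname{polylog}n_0)$ a rational matrix $V$ with $V^\top V=I$ and a binary matrix $S_0$ such that*
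$$\operatorname{val}\triangleq\max_{\|a\|=\|b\|=1}\sum_{i,j}(S_0)_{ij}(Va)_i^2(Vb)_j^2$$
*is $1-o(1)$ if the formula is satisfiable, and $o(1)$ otherwise.*

*Proof.* Dinur's reduction [27, Thm. 8.1, Lemma 1.9] produces, in polynomial time, a $\Delta$-regular graph with $n_0\operatorname{polylog}n_0$ vertices, edge set $E$, and edge expansion at least $h$. Each edge constrains the labels of its endpoints, which come from a fixed alphabet $\mathcal A$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling violates at least $\delta_0|E|$ edges. Here $\Delta,h,\delta_0$ are positive absolute constants.

We may assume there are no loops: pass to the bipartite double cover and join the two copies of each vertex by an equality constraint. This changes only the constants.

**Step 1: a local inequality.** Let $a=(a_i)$ and $b=(b_i)$, with $a_i,b_i\in\mathbb R^{\mathcal A}$ for each vertex $i$. For $e=(i,j)$, write $a_e=(a_i,a_j)$. Let $\mathcal U_e$ consist of the pairs of standard basis vectors that encode labels satisfying $e$. Define $B_e(a,b)$ as the squared Frobenius distance from $a_eb_e^\top$ to $\operatorname{span}\{uu^\top:u\in\mathcal U_e\}$, and let $\Omega_e=\|a_e\|^2\|b_e\|^2$.

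We claim that, for an unsatisfiable formula and an absolute constant $c_0>0$,
$$\sum_eB_e(a,b)\ge c_0\sum_e\Omega_e\qquad\text{for all }a,b. \tag{10}$$

Suppose first that $a_eb_e^\top=\sum_uc_uuu^\top\ne0$. Symmetry makes $b_e$ a multiple of $a_e$. The off-diagonal block lists the coefficients $c_u$, so $a_i$ and $a_j$ are nonzero. The diagonal blocks are diagonal matrices, so $a_i$ and $a_j$ each have one nonzero entry. Hence $a_e$ and $b_e$ are multiples of a single $u\in\mathcal U_e$.

Label each vertex $i$ by a largest entry of $|a_i|$, and put $\omega_i=\|a_i\|^2\|b_i\|^2$. There are finitely many constraint types. By compactness, for every $\zeta>0$ there is $c(\zeta)>0$ such that $B_e<c(\zeta)\Omega_e$ implies
$$e\text{ is satisfied},\qquad|\omega_i-\omega_j|\le\zeta\Omega_e,\qquad\Omega_e\le3(\omega_i+\omega_j).$$
Call the edges with $B_e\ge c(\zeta)\Omega_e$ *bad*. There are at least $\delta_0|E|$ of them.

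Let $\Omega$ and $\Omega'$ be the sums of $\Omega_e$ over all edges and over bad edges. Let $\bar\omega$ be a median of the $\omega_i$, and let $D=\sum_i|\omega_i-\bar\omega|$. Note that $\omega_i+\omega_j\le\Omega_e$ on every edge. Edge expansion, applied to level sets, gives
$$hD\le\sum_{(i,j)\in E}|\omega_i-\omega_j|\le\zeta\Omega+\Omega' .$$
Summing over bad edges and over all edges, respectively, gives
$$2\delta_0|E|\bar\omega\le\Omega'+\Delta D,\qquad \Omega\le\Omega'+6|E|\bar\omega+3\Delta D .$$
Thus $\Omega\le C_0(\Omega'+\zeta\Omega)$, with $C_0$ independent of $\zeta$. Taking $\zeta=1/(2C_0)$ proves (10).

**Step 2: passage to probabilities.** Fix a finite list of rational vectors $\phi\in\mathbb R^{2|\mathcal A|}$ such that $\sum\phi\phi^\top=I/\Delta$ and the matrices $\phi\phi^\top$ span the symmetric matrices. For example, take all $e_i\pm e_j$ with $i<j$ and suitably many copies of each $e_i$, and divide by an integer.

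Define $V_0$, with rows indexed by $o=(e,\phi)$, by $(V_0a)_o=\phi^\top a_e$. Then $V_0^\top V_0=I$. Let $P(a)$ be the entrywise square of $V_0a$, and let $\mathcal C$ be the convex cone generated by these vectors. Let $\Xi_{oo'}$ be 1 if $o$ and $o'$ have the same edge, and 0 otherwise. Then
$$P(a)^\top\Xi P(b)=\Delta^{-2}\sum_e\Omega_e .$$

Each $B_e$ is bilinear in $(a_ea_e^\top,b_eb_e^\top)$. So there is a rational matrix $\Xi_1$, with $|\Xi_1|\le C_1\Xi$ for an absolute constant $C_1$, such that $P(a)^\top\Xi_1P(b)=\Delta^{-2}\sum_eB_e$. Taking $c_0,C_1$ rational, set
$$M=\frac{(c_0/2)\Xi-\Xi_1}{C_1+c_0},\qquad \eta=\frac{c_0}{8(C_1+c_0)} .$$
Then $|M|\le\Xi$. In the unsatisfiable case, (10) and bilinearity give
$$P^\top MP'\le-4\eta\,P^\top\Xi P'\qquad(P,P'\in\mathcal C). \tag{11}$$
In the satisfiable case, let $a_*$ be the normalized indicator of a satisfying labeling. Then $P_*=P(a_*)$ gives each edge probability $1/|E|$, and
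$$P_*^\top MP_*=4\eta\,P_*^\top\Xi P_*=4\eta/|E|. \tag{12}$$

**Step 3: amplification.** Put $\lambda=\lceil\ln^2|E|\rceil$, $t=\lceil\sqrt{|E|}\rceil\lambda^2$, and $V=V_0^{\otimes t}$. A row of $V$ is a list $(o_1,\dots,o_t)$. Let $x$ be its vector of counts. Call the list *light* if no edge occurs more than $\lambda$ times. Define $S_0$ to be 1 on a pair of lists exactly when both are light and $x^\top Mx'\ge\lambda^3$. The construction takes the stated time.

For unit vectors $a,b$, draw two independent lists with probabilities $(Va)_i^2$ and $(Vb)_j^2$. The objective defining val is the probability that $S_0$ equals 1.

Given $o_1,\dots,o_{s-1}$, the law $P_s$ of $o_s$ belongs to $\mathcal C$. To see this, contract the first $s-1$ tensor factors of $a$ with the observed rows of $V_0$. Then $P_s$ is proportional to the sum of $P(\cdot)$ over the slices of the remaining tensor along its first factor. Write $\bar P=\sum_sP_s\in\mathcal C$, and define $\bar P'$ likewise for the second list.

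For a fixed vector $f$ with $|f|\le B$, and for $0<\eta'\le1$,
$$\Pr\{f^\top x>(f+\eta'|f|)^\top\bar P+B\lambda/\eta'\}\le e^{-\lambda}. \tag{13}$$
Indeed, $e^z\le1+z+z^2$ for $|z|\le1$. So the products of the factors $\exp\{(\eta'/B)(f_{o_s}-(f+\eta'|f|)^\top P_s)\}$ form a supermartingale, and Markov's inequality applies.

We use (13) three times.

- Take $\eta'=1/2$ and let $-f$ be the indicator of one edge. By a union bound, except with probability $|E|e^{-\lambda}$, a light first list has $\Xi\bar P\le6\lambda$.
- Condition on a light second list. Take $f=\pm Mx'$, $B=\lambda$ and $\eta'=\eta$. This bounds $\pm x^\top Mx'$ by $\bar P^\top(\pm M+\eta\Xi)x'+\lambda^2/\eta$.
- Condition on a first list with $\Xi\bar P\le6\lambda$. Apply (13) to the second list with $f=(\pm M+\eta\Xi)^\top\bar P$, $B=12\lambda$ and $\eta'=\eta$. Here $|f|\le2\,\Xi\bar P$.

Outside an event of probability $(|E|+4)e^{-\lambda}=o(1)$, two light lists therefore satisfy
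$$|x^\top Mx'-\bar P^\top M\bar P'|\le3\eta\,\bar P^\top\Xi\bar P'+13\lambda^2/\eta. \tag{14}$$

In the unsatisfiable case, (11) and (14) give $x^\top Mx'\le13\lambda^2/\eta<\lambda^3$ for large $|E|$. Hence $\operatorname{val}=o(1)$.

In the satisfiable case, take $a=b=a_*^{\otimes t}$, so that $\bar P=\bar P'=tP_*$. Both lists are light except with probability at most $2|E|(t/|E|)^\lambda=o(1)$. By (12) and (14), $x^\top Mx'\ge\eta\lambda^4-13\lambda^2/\eta\ge\lambda^3$ for large $|E|$. Hence $\operatorname{val}=1-o(1)$. ∎

### B. Reduction to ODC Problem

**Theorem 4.** *Assume ETH. For every $\rho>1$ there is a $\Gamma$ with the following property. For no $\delta>0$ can a deterministic algorithm approximate $J^{\rm opt}$ within a factor $\rho$, in time $n^{O((\log n)^{1-\delta})}$, on all $\Gamma$-bounded instances with*
$$p=3,\qquad \alpha=\|c\|=1,\qquad Q=I,\quad R=I,\qquad m,r\le n,$$
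*whose entries are rational with $O(\log n)$ bits.*

*Proof.* Take $V,S_0$ from Lemma 3 and an integer $g>\sqrt{56\rho}$. Consider the system
$$x_0^+=0,\quad x_1^+=Vu_1,\quad x_2^+=V^\top u_2,\quad z_1^+=x_0,\quad z_2^+=z_1,\quad x_3^+=g(z_2-u_3),$$
where $+$ denotes the next time step and $x_0,z_1,z_2,x_3,u_3$ are scalars. Initially $x_0=1$ and all other states vanish. The outputs are $x_0,x_1,x_2$. The controller has the form
$$u_1=bx_0,\qquad u_2=K_0x_1,\qquad u_3=a^\top x_2,\qquad S_0\circ K_0=K_0 .$$
This instance is $g$-bounded. With $\varphi=a^\top V^\top K_0Vb$, its cost is
$$J_3=3+\|a\|^2+3\|b\|^2+\|K_0\|_F^2+\|K_0Vb\|^2+\|V^\top K_0Vb\|^2+\varphi^2+g^2(1-\varphi)^2 .$$

If $\operatorname{val}\ge1/2$, choose maximizing unit vectors $a,b$ and set $K_0=S_0\circ\big((Va)(Vb)^\top\big)/\operatorname{val}$. Then $\varphi=1$ and $\|K_0\|_F^2\le2$, so $J_3\le14$.

Now suppose $\operatorname{val}=o(1)$ and $J_3\le14\rho$. The Cauchy–Schwarz inequality gives
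$$|\varphi|\le\sqrt{\operatorname{val}}\,\|a\|\,\|b\|\,\|K_0\|_F\le\sqrt{\operatorname{val}}\,(14\rho)^{3/2}=o(1).$$
For large formulas this forces $J_3\ge g^2/4>14\rho$, a contradiction.

A $\rho$-approximation thus decides satisfiability. We may assume $\delta<1$. Since $\log n\le\sqrt{n_0}\operatorname{polylog}n_0$, the stated running time is $2^{o(n_0)}$, contrary to ETH. ∎

Under ETH, the exponent $O(\log(m+r))$ in Theorem 2 therefore cannot be reduced to a smaller power of the logarithm for general patterns. This applies to any relaxation that can be formed and solved in time polynomial in its size.

## VI. CONCLUSIONS

The rank-3 bound of [1] can be lowered to 2, but the finite-horizon relaxation behind it has an unbounded gap. For bounded data, a fixed horizon and a gain penalty bounded away from zero, a factored relaxation has an $\varepsilon$-optimal rank-1 matrix and yields an $\varepsilon$-optimal controller. The same approach handles infinite-horizon problems under bounds on gain and settling time. The relaxation has polynomial size for patterns of bounded factorization norm. In general its size is quasi-polynomial, which is essentially necessary under ETH. Reducing the constants, and treating disturbances whose total variance grows with the dimension, remain open.
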